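\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}
\title{Gradient Integrability in Composite Materials with Controlled Diffusivity: Sharp-Order Bounds and Brownian Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the stochastic heat equation on a line made of two materials, whose diffusivities are positive continuous functions of a control $u(t)$ with values in a compact set. Let $p^*$ be the critical exponent for $L^p$ gradient estimates that are uniform over all adapted controls, and let $\delta$ be half the oscillation of the reflection coefficient of the interface over the control set. We prove that $c_0\sqrt{1-\delta^2}\le 1-2/p^*\le\sqrt{1-\delta^2}$ with an absolute constant $c_0>0$. If the reflection coefficient stays away from $\pm1$, then $p^*$ is also comparable to $\delta^{-2}$. The upper bounds come from Brownian bang-bang controls. For spatially constant additive noise and a continuous, bounded, monotone, nonconstant initial state, switching between two different reflection coefficients by the sign of a nondegenerate It\^o process almost surely makes the gradient singular at every switching time. Thus one fixed interface is enough to destroy the $L^p$ theory for any given $p>2$, once the contrast is large. For diffusivities in $[1/K,K]$, the surviving range has length of order $K^{-1/2}$ as $K\to\infty$, compared with $K^{-1}$ for general measurable coefficients.
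\end{abstract}

\section{Introduction}

Gradient estimates in $L^p$ are a basic tool for parabolic stochastic partial differential equations (SPDEs). The variational theory of Krylov and Rozovskii \cite{KR} provides them for $p=2$. The theory of Krylov \cite{Kr99}, continued by Portal and Veraar \cite{PV} among others, provides them for all $p\ge2$ when the leading coefficient is uniformly continuous in space. No regularity in time is needed. This matters in control theory, since a control is in general only measurable in time.

The coefficients of a composite material jump across an interface. Here gradients are known to be bounded when the coefficients have some regularity in time; see Fan, Kim, Nagayasu and Nakamura \cite{FKNN}, Li and Li \cite{LL}, and Dong and Xu \cite{DX}. The $L^p$ theory surveyed in \cite{Do} allows the coefficient in the normal direction to be rough in time or in the normal variable, but not in both.

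Both kinds of roughness occur in the model of Agram, Turpin and Zougar \cite{ATZ}:
\begin{equation}\label{model}
dY=\big[\mathcal A_{u(t)}Y+b(t,x,Y,u(t))\big]dt+\sigma(t,x,Y,u(t))\,dB(t),\qquad Y(0,\cdot)=\xi,
\end{equation}
where $x\in\R$, $B$ is a real Brownian motion, and
\[
\mathcal A_u=\frac1{2\rho(x)}\frac{d}{dx}\Big(a(x,u)\rho(x)\frac d{dx}\Big),\qquad
(a(x,u),\rho(x))=\begin{cases}(a_1(u),\rho_1),&x\le0,\\ (a_2(u),\rho_2),&x>0.\end{cases}
\]
In \cite{ATZ} the state is represented through the fundamental solution of Chen and Zili \cite{CZ}, which belongs to a constant control, and the optimality conditions involve spatial derivatives of $Y$. This raises the question of how much regularity is left when the control varies in time.

The answer is governed by the reflection coefficient that appears in that fundamental solution, and by its half-oscillation over the control set $U$:
\begin{equation}\label{lambda}
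\lambda(u)=\frac{\rho_2\sqrt{a_2(u)}-\rho_1\sqrt{a_1(u)}}{\rho_2\sqrt{a_2(u)}+\rho_1\sqrt{a_1(u)}},\qquad
\delta=\frac12\Big(\max_U\lambda-\min_U\lambda\Big)\in[0,1).
\end{equation}
We take $U$ compact and $a_1,a_2$ positive and continuous. Let $p^*$ be the critical exponent for gradient estimates that are uniform in the control (Definition \ref{def}). We prove the following.
\begin{itemize}
\item For every such composite, $c_0\sqrt{1-\delta^2}\le1-2/p^*\le\sqrt{1-\delta^2}$, with $c_0>0$ absolute. If $|\lambda|\le\lambda_0<1$, then $p^*$ is comparable to $\delta^{-2}$, with constants depending on $\lambda_0$. In particular, the full $L^p$ theory holds exactly when $\lambda$ is constant, that is, when the control acts on $\mathcal A_u$ as a mere change of time (Theorem \ref{main}).
\item Singularities are produced by the simplest random bang-bang controls. Let $b=0$, let $\sigma$ be constant, and let $\xi$ be continuous, bounded, monotone and nonconstant. Suppose that the control switches between two different values of $\lambda$ according to the sign of a nondegenerate It\^o process. Then, almost surely, $\partial_xY$ fails to be in $L^p$ near every switching time, for all $p$ above an explicit threshold (Theorem \ref{blow}).
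\end{itemize}
The bounds have the sharp order both as $\delta\to1$ and, for fixed $\lambda_0$, as $\delta\to0$. We do not find the exact value of $p^*$.

The closest earlier results concern the equation $\partial_tY=\partial_x(a\,\partial_xY+F)$ with an arbitrary measurable $a(t,x)\in[1/K,K]$. Krylov \cite{Kr16} showed that its $L^p$ theory can fail for $p>3$. Dong and Li \cite{DL} recently showed by convex integration that it can fail when $1-2/p=1/K$, and that it holds when $|p-2|<c/K$. Our examples reach every $p>2$ with a coefficient that has two values and a single, motionless discontinuity in $x$. Our estimates show that single-interface coefficients nevertheless obey a different law, with $K^{-1/2}$ in place of $K^{-1}$. For related counterexamples, see \cite{BMV} in higher dimensions and \cite{KS} for a moving free interface.

The upper bound treats the switching process as a second space variable. This leads to an elliptic operator with constant coefficients on each quadrant of the plane. Singular solutions for operators of this kind were found by Piccinini and Spagnolo \cite{PS} and by Dong and Kim \cite{DK}, and the associated diffusions were studied by Bass and Pardoux \cite{BP}. We turn such a singularity into an almost sure statement about the parabolic equation. The lower bounds rest on an Abel equation for the interface temperature, in which each material runs on its own clock. We analyze it by a holomorphic perturbation argument in the spirit of Shneiberg \cite{Sn}, whose theorem is also used in \cite{DL}.

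Section \ref{sec2} sets up the SPDE and derives the interface equation. Section \ref{sec3} proves the sufficient and the necessary conditions for regularity. Section \ref{sec4} treats two examples.

\section{SPDE setting}\label{sec2}

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions, and fix $T>0$. A control is a predictable process with values in $U$. The following is assumed throughout.

\begin{hypothesis}\label{hyp}
$U$ is a compact metric space, $a_1,a_2:U\to(0,\infty)$ are continuous, and $\rho_1,\rho_2>0$.
\end{hypothesis}

For predictable $F,h,g\in L^2(\Omega\times(0,T)\times\R)$, the linear equation
\begin{equation}\label{lin}
dY=\big[\mathcal A_{u(t)}Y+\rho^{-1}\partial_xF+h\big]dt+g\,dB(t),\qquad Y(0,\cdot)=0,
\end{equation}
has a unique variational solution \cite{KR}.

\begin{definition}\label{def}
An exponent $p\in[2,\infty)$ is regular if there is a constant $C$ such that
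\[
\E\int_0^T\!\!\int_\R|\partial_xY|^p\,dx\,dt\le C\,\E\int_0^T\!\!\int_\R\big(|F|^p+|h|^p+|g|^p\big)\,dx\,dt
\]
for all controls and all such data. We denote by $p^*$ the supremum of the regular exponents.
\end{definition}

By the energy estimate and interpolation, $2$ and all $p\in[2,p^*)$ are regular. Unless stated otherwise, constants may depend on the composite and on the exponents, but never on the control.

\subsection{Some properties of the operator $\mathcal A_u$}\label{prelim}

The substitution $x\mapsto\rho(x)x$ turns $\rho^{-1}\partial_x$ into $\partial_x$, and $\mathcal A_{u(t)}$ into $\partial_x(k\,\partial_x)$, where
\[
k(t,x)=k_1(t)\1_{\{x\le0\}}+k_2(t)\1_{\{x>0\}},\qquad k_i(t)=e_i(u(t))^2,\qquad e_i(u)=\rho_i\sqrt{a_i(u)/2}.
\]
All proofs are written in this coordinate. Note that $\lambda=(e_2-e_1)/(e_2+e_1)$. We often use a \emph{change of time}: if $\kappa(t)$ lies between two positive constants, the new time $\int_0^t\kappa$ replaces $k$ by $k/\kappa$. It preserves the values of $\lambda$ and changes $L^p$ norms by bounded factors. In particular, on side $i$ the equation
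\begin{equation}\label{hom}
y_t=(k\,y_x)_x
\end{equation}
is the standard heat equation in the clock $\tau_i(t)=\int_0^tk_i(s)\,ds$.

We use the following classical facts \cite{Ar,LSU}. Weak solutions of \eqref{hom}, also with a bounded source, are locally bounded in terms of their $L^2$ norm and the source. They are H\"older continuous, with an exponent depending only on the bounds for $k$. For bounded continuous initial data, \eqref{hom} has a unique bounded solution, given by a kernel with unit mass and Gaussian bounds. This solution is the locally uniform limit of the solutions with mollified coefficients, and it is adapted if $k$ is. For smooth coefficients the maximum principle applies to $y_x$. Hence a nondecreasing datum gives a nondecreasing solution, with the same limits at $\pm\infty$.

For $q>2$, consider the following deterministic property.

\medskip\noindent
$(P_q)$ \emph{There is a constant $C$ such that $\|Z_x\|_{L^q(\R^2)}\le C$ for every measurable $u:\R\to U$ and every continuous $Z$ with compact support in $(0,1)\times(-1,1)$ that satisfies $Z_x\in L^2$ and $|Z_t-(kZ_x)_x|\le1$.}

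\begin{lemma}\label{red}
If $(P_q)$ holds, then $p^*\ge q$.
\end{lemma}

\begin{proof}
Put $Q_r(t_0,x_0)=(t_0-r^2,t_0+r^2)\times(x_0-r,x_0+r)$, and let $\|\cdot\|_{q,Q}$ be the $L^q$ norm for normalized Lebesgue measure on $Q$. We claim that every weak solution of \eqref{hom} in $Q_{14r}$ satisfies
\begin{equation}\label{RH}
\|y_x\|_{q,Q_r}\le C\|y_x\|_{2,Q_{14r}}.
\end{equation}
First let $y$ be a solution in $Q_1(\frac12,0)$ with $\|y_x\|_{2,Q_1}\le1$. By the parabolic Poincar\'e inequality and local boundedness, $|y|\le C$ on $Q_{1/2}$ after subtracting a constant. Take a smooth cutoff $\chi_0(t)\chi(x)$ supported in $Q_{1/2}$ and equal to $1$ on $Q_{1/4}$. For $Z=\chi_0\chi y$ we have
\[
Z_t-(kZ_x)_x=\chi_0'\chi y-\chi_0k(2\chi'y_x+\chi''y).
\]
This is bounded, by interior estimates for the heat equation away from $x=0$. So $(P_q)$ gives $\|y_x\|_{q,Q_{1/4}}\le C$. The class of coefficients is invariant under time translation and parabolic scaling. If $|x_0|<2r$, then \eqref{RH} follows from $Q_r(t_0,x_0)\subset Q_{3r}(t_0,0)$ and $Q_{12r}(t_0,0)\subset Q_{14r}(t_0,x_0)$. If $|x_0|\ge2r$, it is an interior estimate for the heat equation.

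We now use Shen's real-variable theorem \cite[Theorem 3.1]{Sh}, in its version for doubling metric spaces \cite[Sections 3 and 5]{AM}. It states the following. Let $\mathcal T$ be a bounded linear operator on $L^2(\R^2)$ such that $\|\mathcal TF\|_{q,Q_r}\le C\|\mathcal TF\|_{2,Q_{14r}}$ whenever $F=0$ on $Q_{14r}$. Then $\mathcal T$ is bounded on $L^p$ for $2<p<q$, with a norm depending only on $p,q$ and these two bounds. We apply it to $\mathcal TF=y_x$, where $y_t=(ky_x+F\1_{\{t>0\}})_x$ and $y=0$ for $t\le0$.

Finally, let $dV=(V_{xx}+h)dt+g\,dB$ with $V(0)=0$. Krylov's estimate \cite{Kr99} gives $\E\|V_x\|_p^p\le C\,\E(\|h\|_p^p+\|g\|_p^p)$ on $(0,T)\times\R$ for $p\ge2$. Pathwise, $(Y-V)_x=\mathcal T(F+(k-1)V_x)$ on $(0,T)\times\R$. Hence every $p\in(2,q)$ is regular.
\end{proof}

\subsection{The equation for the interface temperature}

Let $Z$ be as in $(P_q)$. We allow a preliminary change of time, which affects only the constants. Put
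\[
f(t)=Z(t,0),\qquad f_i=f\circ\tau_i^{-1},\qquad Z_i(\tau,x)=Z\big(\tau_i^{-1}(\tau),(-1)^ix\big)\quad(x>0).
\]
The caloric extension to the half-line and the half-integral are
\[
Pf(\tau,x)=\int_0^\infty\frac{x\exp(-x^2/4r)}{2\sqrt\pi\,r^{3/2}}f(\tau-r)\,dr,\qquad
If(\tau)=\int_0^\infty\frac{f(\tau-r)}{\sqrt{\pi r}}\,dr.
\]
Their Fourier multipliers in $\tau$ are $\exp(-x\sqrt{\ii\eta})$ and $(\ii\eta)^{-1/2}$, and $\int_0^\infty Pf\,dx=If$.

\begin{lemma}\label{abel}
We have $|\partial_xZ_i-\partial_xPf_i|\le C$ and $f_i\in H^{1/4}(\R)$. Moreover,
\begin{equation}\label{clock}
(If_1)(\tau_1(t))+(If_2)(\tau_2(t))=J(t):=\int_0^tj(s)\,ds,\qquad t\in\R,
\end{equation}
where $j=0$ for $t<0$ and $|j(t)|\le C(1+t)^{-3/2}$ for $t\ge0$.
\end{lemma}

\begin{proof}
The function $h_i=(\partial_\tau-\partial_x^2)Z_i$ is bounded and supported in a fixed bounded set. By uniqueness of bounded solutions, $Z_i=Pf_i+V_i$, where $V_i$ is the heat potential of $h_i$ on the half-line with zero boundary values. Its kernel is $\Gamma(r,x-x')-\Gamma(r,x+x')$, with $\Gamma$ the Gaussian kernel and $0<x'<1$. Estimating the two terms separately for $r\le1$, and using their difference for $r>1$, we obtain
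\[
\|\partial_xV_i(\tau)\|_\infty\le C(1+\tau)^{-3/2},\qquad\|\partial_xV_i(\tau)\|_2\le C(1+\tau)^{-5/4}.
\]
Thus $\partial_xPf_i\in L^2(\R\times\R_+)$. By Plancherel's theorem its squared norm is $2^{-1/2}\int|\eta|^{1/2}|\hat f_i|^2d\eta$. Since $f_i$ is continuous with compact support, $f_i\in H^{1/4}$.

Integrating the equations in $x$ gives
\[
\sum_i\int_0^\infty Z_i(\tau_i(t),x)\,dx=\sum_i\int_0^{\tau_i(t)}\!\!\int_0^\infty h_i,\qquad
\int_0^\infty V_i(\tau,x)\,dx=\int_0^\tau\!\!\int_0^\infty h_i-\int_0^\tau\partial_xV_i(\cdot,0).
\]
Subtracting yields \eqref{clock} with $j(t)=\sum_ik_i(t)\,\partial_xV_i(\tau_i(t),0)$.
\end{proof}

\section{Regularity problem}\label{sec3}

This section proves the main result.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that, under Hypothesis \ref{hyp},
\begin{equation}\label{law}
c_0\sqrt{1-\delta^2}\le1-\frac2{p^*}\le\sqrt{1-\delta^2}.
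\end{equation}
If $|\lambda|\le\lambda_0<1$ on $U$, then also $c(\lambda_0)\,\delta^{-2}\le p^*\le4\,\delta^{-2}$, where $c(\lambda_0)>0$ depends only on $\lambda_0$. In particular, $p^*=\infty$ if and only if $\lambda$ is constant on $U$.
\end{theorem}

\subsection{Sufficient Regularity Condition}

\subsubsection{General case}

Let $\Lambda$ be the Fourier multiplier $|\eta|$. The first lemma compares the two clocks. It belongs to the theory of changes of variable in Besov spaces \cite{BS}. We include a proof because the dependence on $R$ is essential.

\begin{lemma}\label{comp}
There is an absolute constant $C_0\ge1$ with the following property. If $\psi:\R\to\R$ is bi-Lipschitz with $\psi'\ge R^{-2}$, and $\frac18\le s\le\frac38$, then
\[
\|\Lambda^s(\varphi\circ\psi)\|_2\le C_0R^{1-2s}\|\Lambda^s\varphi\|_2,\qquad\varphi\in H^s(\R).
\]
\end{lemma}

\begin{proof}
By a dilation we may take $R=1$, so that $\|\varphi\circ\psi\|_2\le\|\varphi\|_2$. We may also take $\varphi$ real. Write $\Delta_rv=v(\cdot+r)-v$. The inequality $(x-x')^2\le2\big|x|x|-x'|x'|\big|$ shows that a real $v\in H^1$ satisfies
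\[
|\Delta_r(v\circ\psi)(t)|^2\le4\int_{\psi(t)}^{\psi(t+r)}|vv'|.
\]
Each point lies in $(\psi(t),\psi(t+r))$ for a set of $t$ of measure $r$. Hence $\|\Delta_r(v\circ\psi)\|_2^2\le4r\|v\|_2\|v'\|_2$.

Let $\varphi_n$ be the part of $\varphi$ with frequencies $2^{n-1}<|\eta|\le2^n$, $n\in\mathbb Z$. Then
\[
\|\Delta_r(\varphi_n\circ\psi)\|_2\le2\min\big(1,(2^nr)^{1/2}\big)\|\varphi_n\|_2 .
\]
For $2^{-l-1}<r\le2^{-l}$ it follows that
\[
r^{-s}\|\Delta_r(\varphi\circ\psi)\|_2\le4\sum_n2^{-|n-l|/8}\,2^{ns}\|\varphi_n\|_2.
\]
Now $\|\Lambda^sv\|_2^2$ is comparable to $\int_0^\infty r^{-2s-1}\|\Delta_rv\|_2^2\,dr$, uniformly for these $s$. Young's inequality on $\mathbb Z$ completes the proof.
\end{proof}

\begin{proposition}\label{high}
Let $\theta=\sqrt{1-\delta^2}/(256\,C_0)$. Then $(P_q)$ holds whenever $0<1-2/q<4\theta/3$.
\end{proposition}

\begin{proof}
{\it Step I: An operator equation.} Either $\max\lambda\le\delta$ or $\min\lambda\ge-\delta$. After reflecting $x$ if necessary, we may therefore assume
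\[
\frac{e_2}{e_1}=\frac{1+\lambda}{1-\lambda}\le\frac{1+\delta}{1-\delta}\le R:=\frac4{1-\delta^2}.
\]
Change time so that $k_1=1$. Then $f_1=f$ and $f_2=f\circ\psi$, where $\psi=\tau_2^{-1}$ satisfies $\psi'\ge R^{-2}$.

Let $H$ be the unitary multiplier $\exp(\ii\pi\operatorname{sign}(\eta)/4)$, so that $\operatorname{Re}\langle Hv,v\rangle=2^{-1/2}\|v\|_2^2$. Multiply \eqref{clock} by $-\overline{\varphi'}$, with $\varphi\in C_c^\infty(\R)$, and integrate. Substituting $t=\psi(\tau)$ in the second term gives
\begin{equation}\label{weak}
\langle H\Lambda^{1/4}f,\Lambda^{1/4}\varphi\rangle+\langle H\Lambda^{1/4}(f\circ\psi),\Lambda^{1/4}(\varphi\circ\psi)\rangle=\langle j,\varphi\rangle.
\end{equation}
Let $\mathcal D$ be the space of $L^2$ functions whose Fourier transform has compact support in $\R\setminus\{0\}$. For complex $z$ with $|z|\le\frac18$, define
\[
W_zv=R^{2z}\Lambda^{1/4+z}\big[(\Lambda^{-1/4-z}v)\circ\psi\big],\qquad v\in\mathcal D.
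\]
Thanks to the factor $R^{2z}$, Lemma \ref{comp} shows that $W_z$ extends to $L^2$ with $\|W_z\|\le M:=C_0\sqrt R$ for all these $z$. Its matrix elements on $\mathcal D$ are holomorphic. Hence $W_z$ is holomorphic in the open disc, and so is
\[
L_z=H+W_{-\bar z}^*HW_z .
\]
Since $j\in L^1\cap L^2$, the function $z\mapsto\Lambda^{z-1/4}j$ is holomorphic there with values in $L^2$, and its norm is at most $C$. Since $\Lambda^{1/4}C_c^\infty$ is dense in $L^2$, \eqref{weak} says that $L_0\Lambda^{1/4}f=\Lambda^{-1/4}j$.

\smallskip
{\it Step II: Gain of smoothness.} The Schwarz lemma gives $\|W_z-W_0\|\le16M|z|$. This is at most $\frac14$ when $|z|\le1/(64M)=2\theta$. For such $z$,
\[
\operatorname{Re}\langle L_zv,v\rangle\ge\frac{\|v\|_2^2+\|W_0v\|_2^2}{\sqrt2}-\frac12\|v\|_2\|W_0v\|_2-\frac1{16}\|v\|_2^2\ge\frac13\|v\|_2^2.
\]
So $L_z$ is invertible and $\|L_z^{-1}\|\le3$. If $z$ is imaginary, then $-\bar z=z$, $|R^{2z}|=1$ and $\Lambda^z$ is unitary, whence $L_z=\Lambda^zL_0\Lambda^{-z}$. Therefore
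\[
\langle L_z^{-1}\Lambda^{z-1/4}j,\varphi\rangle=\langle\Lambda^{1/4}f,\Lambda^{\bar z}\varphi\rangle,\qquad\varphi\in\mathcal D,
\]
for imaginary $z$ with $|z|<2\theta$. Both sides are holomorphic in $|z|<2\theta$, so the identity also holds at $z=\theta$. Thus $\|\Lambda^{1/4+\theta}f\|_2\le C$. By Lemma \ref{comp}, the same is true of $f_2$.

\smallskip
{\it Step III: Gain of integrability.} The multiplier of $\partial_xP$ has modulus $|\eta|^{1/2}\exp(-x\sqrt{|\eta|/2})$. Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
\|\partial_xPf_i(\cdot,x)\|_2\le Cx^{2\theta-1/2},\qquad\|\partial_xPf_i(\cdot,x)\|_\infty\le Cx^{2\theta-3/2}.
\]
Hence $\|\partial_xPf_i(\cdot,x)\|_q^q\le Cx^{2-q(3/2-2\theta)}$. This is integrable on $(0,1)$ when $1-2/q<4\theta/3$. Since $Z$ is supported in a fixed bounded set, Lemma \ref{abel} gives $(P_q)$.
\end{proof}

\subsubsection{Case of small oscillation}

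In a suitable common clock, the terms of first order in $\delta$ cancel in \eqref{clock}.

\begin{proposition}\label{low}
Let $|\lambda|\le\lambda_0<1$ on $U$. There are $\delta_0,c_1>0$, depending only on $\lambda_0$, such that $(P_q)$ holds for $2<q<c_1\delta^{-2}$ if $\delta\le\delta_0$. If $\delta=0$, it holds for all $q>2$.
\end{proposition}

\begin{proof}
Let $\bar\lambda$ be the midpoint of $[\min\lambda,\max\lambda]$, and put $w_i=(1+(-1)^i\bar\lambda)/2$. Then $w_1+w_2=1$, and $n_i=e_i/(w_i(e_1+e_2))$ satisfies $|n_i-1|\le\delta/(1-\lambda_0)$. Change time so that
\[
k_i=w_i^2(1+\varepsilon_i),\qquad1+\varepsilon_i=\frac{n_i^2}{w_1n_1^2+w_2n_2^2}.
\]
Then $w_1\varepsilon_1+w_2\varepsilon_2=0$, and $|\varepsilon_i|\le C\delta\le\frac12$ if $\delta_0$ is small. Up to and including \eqref{contr}, constants depend only on $\lambda_0$.

Let $\bar\varepsilon_i$ be the mean of $\varepsilon_i$ over $(s,t)$. Equation \eqref{clock} reads $If+\mathcal Nf=J$, where $\mathcal N$ has the kernel
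\[
N(t,s)=\frac{\1_{\{s<t\}}}{\sqrt{\pi(t-s)}}\Big[\sum_iw_i\frac{1+\varepsilon_i(s)}{(1+\bar\varepsilon_i)^{1/2}}-1\Big].
\]
The kernel is locally Lipschitz in $t>s$, and almost everywhere
\[
\partial_tN(t,s)=-\frac1{2\sqrt\pi\,(t-s)^{3/2}}\Big[\sum_iw_i\frac{(1+\varepsilon_i(s))(1+\varepsilon_i(t))}{(1+\bar\varepsilon_i)^{3/2}}-1\Big].
\]
The linear terms cancel in both brackets, so
\[
|N(t,s)|\le C\delta^2(t-s)^{-1/2},\qquad|\partial_tN(t,s)|\le C\delta^2(t-s)^{-3/2}.
\]
Also $\int_\R[N(t+r,s)-N(t,s)]\,ds=0$. Indeed,
\[
\int_{-L}^tN(t,s)\,ds=\frac2{\sqrt\pi}\Big[\sum_i\sqrt{\tau_i(t)-\tau_i(-L)}-\sqrt{t+L}\Big],
\]
and the increments in $t$ of the right side vanish as $L\to\infty$.

Let $X_\beta$ be the Banach space of functions on $\R$ that vanish on $(-\infty,0]$ and have finite H\"older seminorm $[\,\cdot\,]_\beta$. For $0<\beta<\frac12$, $\varphi\in X_\beta$ and $r>0$,
\[
\mathcal N\varphi(t+r)-\mathcal N\varphi(t)=\int_\R[N(t+r,s)-N(t,s)]\,[\varphi(s)-\varphi(t)]\,ds.
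\]
Splitting the integral at $s=t-r$, we get $[\mathcal N\varphi]_{\beta+1/2}\le C\delta^2(1-2\beta)^{-1}[\varphi]_\beta$.

The Marchaud derivative
\[
D\varphi(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{\varphi(t)-\varphi(t-s)}{s^{3/2}}\,ds
\]
is a left inverse of $I$ \cite{SKM}. It maps $X_{\beta+1/2}$ to $X_\beta$ with norm at most $C/\beta$, because $\int_0^\infty\min(r,s)^{\beta+1/2}s^{-3/2}ds=(2+1/\beta)r^\beta$. Consequently
\begin{equation}\label{contr}
\|D\mathcal N\|_{X_\beta\to X_\beta}\le\frac{C_1\delta^2}{\beta(1-2\beta)}.
\end{equation}

By H\"older continuity of weak solutions, $f\in X_{\beta_0}$ for some $\beta_0\in(0,\frac14]$ depending only on $\lambda_0$. Thus $f+D\mathcal Nf=DJ$ in $X_{\beta_0}$. Since $J$ is bounded and Lipschitz, $DJ\in X_\beta$ for all $\beta\in(0,\frac12)$. Choose $\beta$ with $1-2\beta=8C_1\delta^2$; if $\delta=0$, take any $\beta<\frac12$. For small $\delta_0$, the norm in \eqref{contr} is at most $\frac12$ on both $X_{\beta_0}$ and $X_\beta$. The Neumann series for $f$ then converges in both spaces, and $[f]_\beta\le C$.

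The kernel of $P$ has integral $1$ for every $x>0$. Subtracting $f_i(\tau)$ under the integral and differentiating gives $|\partial_xPf_i|\le Cx^{2\beta-1}$. By Lemma \ref{abel}, $(P_q)$ holds when $q(1-2\beta)<1$.
\end{proof}

\subsection{Necessary Regularity Condition}

Fix $u_1,u_2\in U$ with $\lambda(u_1)\ne\lambda(u_2)$. Write $e_{in}=e_i(u_n)$, so that $i$ indexes the material and $n$ the control value. Define the positive numbers
\[
\ell=\frac12\Big|\log\frac{e_{11}e_{22}}{e_{12}e_{21}}\Big|,\qquad
m=\frac{(e_{11}e_{22}-e_{12}e_{21})^2}{(e_{11}+e_{12})(e_{21}+e_{22})(e_{11}+e_{21})(e_{12}+e_{22})}.
\]
Let $\bar k(x,v)=e_{in}^2$ on the quadrant $\{(-1)^ix>0,\ (-1)^nv>0\}$.

\begin{lemma}\label{profile}
The equation
\begin{equation}\label{alpha}
\cos^2\frac{\pi\alpha}2\,\Big(m-\sin^2\frac{\pi\alpha}2\Big)=m\,\frac{\sinh^2((1-\alpha)\ell)}{\sinh^2\ell}
\end{equation}
has a largest root $\alpha$ in $(0,1)$, and the following hold.
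\begin{enumerate}
\item There is a positive function $\Phi\in C^{1,1}_{\rm loc}(\R^2\setminus\{0\})$, homogeneous of degree $\alpha$ and smooth off the axes, such that $\bar k\,\Phi_{xx}+\Phi_{vv}=0$ off the axes.
\item If $e_{11}e_{21}=e_{12}e_{22}$, then $\alpha>1-\sqrt{1-d^2}$, where $d=\frac12|\lambda(u_2)-\lambda(u_1)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\in[0,1)$, consider the $2\times2$ matrices with positive entries
\[
A_{in}=\frac{e_{in}^{1-\alpha}}{e_{i1}+e_{i2}},\qquad\tilde A_{ni}=\frac{e_{in}^{\alpha-1}}{e_{1n}^{-1}+e_{2n}^{-1}}.
\]
A direct computation gives $\det(A\tilde A)=-m\sinh^2((1-\alpha)\ell)/\sinh^2\ell<0$, and the trace of $A\tilde A$ does not depend on $\alpha$. At $\alpha=0$ both matrices are stochastic, so the eigenvalues of $A\tilde A$ are $1$ and $-m$. The trace is therefore $1-m$, and in particular $m<1$. Thus \eqref{alpha} says that $c^2$ is an eigenvalue of $A\tilde A$, where $c=\cos(\pi\alpha/2)$.

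Let $G(\alpha)$ be the left side of \eqref{alpha} minus the right side. Then $G(0)=0$ and $G'(0)=2m\ell\coth\ell>0$, while $G<0$ immediately to the left of $1$. Hence there is a largest root $\alpha\in(0,1)$. For this root, $c^2$ is the only positive eigenvalue of $A\tilde A$. By Perron's theorem it has a positive eigenvector $\mathsf q$. With $\mathsf p=\tilde A\mathsf q/c$, we have
\begin{equation}\label{match}
c\,\mathsf p=\tilde A\mathsf q,\qquad c\,\mathsf q=A\mathsf p.
\end{equation}

On the quadrant $(i,n)$, write $|v|=r\cos\phi$ and $|x|/e_{in}=r\sin\phi$ with $0\le\phi\le\pi/2$, and set
\[
\Phi=r^\alpha\,\frac{\mathsf p_n\sin(\alpha(\frac\pi2-\phi))+\mathsf q_ie_{in}^\alpha\sin(\alpha\phi)}{\sin(\pi\alpha/2)}.
\]
This function is positive and solves the equation in each quadrant. It is continuous, with values $\mathsf p_n|v|^\alpha$ on $x=0$ and $\mathsf q_i|x|^\alpha$ on $v=0$. It is $C^1$ across these two axes if, respectively,
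\[
\sum_ie_{in}^{-1}\big(\mathsf q_ie_{in}^\alpha-c\,\mathsf p_n\big)=0\quad(n=1,2),\qquad
\sum_ne_{in}^{1-\alpha}\big(\mathsf p_n-c\,\mathsf q_ie_{in}^\alpha\big)=0\quad(i=1,2).
\]
These are the equations \eqref{match}, which proves the first assertion.

For the second, a common rescaling allows us to write $e_{2n}=\exp(\ell_n)$ and $e_{1n}=\exp(-\ell_n)$. Then $\lambda(u_n)=\tanh\ell_n$, $\ell=|\ell_2-\ell_1|$, and
\[
d=\frac{\sinh\ell}{\cosh\ell+\cosh(\ell_1+\ell_2)}\le\tanh\frac\ell2,\qquad m=d\tanh\frac\ell2\ge d^2.
\]
Put $\gamma=\sqrt{1-d^2}$. The product formula for the cosine gives $\cos(\pi\gamma/2)<1-\gamma^2=d^2\le m$. So at the point $1-\gamma$, the left side of \eqref{alpha} exceeds $(1-m^2)(m-md^2)=m\gamma^2(1-m^2)$. On the other hand, $\sinh(\gamma\ell/2)\le\gamma\sinh(\ell/2)$ implies
\[
\frac{\sinh^2(\gamma\ell)}{\sinh^2\ell}\le\gamma^2\,\frac{1+\gamma^2\sinh^2(\ell/2)}{\cosh^2(\ell/2)}=\gamma^2(1-m^2).
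\]
Hence $G(1-\gamma)>0$, and $\alpha>1-\gamma$.
\end{proof}

We now let a stochastic process choose between $u_1$ and $u_2$.

\begin{hypothesis}\label{switch}
The process $S$ satisfies $dS_t=\mu_t\,dt+\nu_t\,dB(t)$, where $\mu$ is bounded and predictable, and $\nu$ is continuous, adapted and bounded away from zero in absolute value. The control is $u(t)=u_1$ if $S_t\le0$, and $u(t)=u_2$ if $S_t>0$. The initial state $\xi$ is continuous, bounded, monotone and nonconstant.
\end{hypothesis}

The solution of
\begin{equation}\label{add}
dY=\mathcal A_{u(t)}Y\,dt+\sigma_0\,dB(t),\qquad Y(0,\cdot)=\xi,\qquad\sigma_0\in\R,
\end{equation}
is $Y=y+\sigma_0B$, where $y$ is the pathwise bounded solution of \eqref{hom}.

\begin{theorem}\label{blow}
Let $\lambda(u_1)\ne\lambda(u_2)$, let $\alpha$ be as in Lemma \ref{profile}, and assume Hypothesis \ref{switch}. Let $p>2/\alpha$. Then, almost surely, for every $t_0>0$ with $S_{t_0}=0$, the solution of \eqref{add} satisfies
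\[
\iint_O|\partial_xY|^p\,dx\,dt=\infty\qquad\text{for every neighborhood $O$ of $(t_0,0)$.}
\]
If $\mu=0$ and $\nu$ is constant, this also holds for $p=2/\alpha$.
\end{theorem}

\begin{proof}
{\it Step I: Reduction to the initial time.} We may take $\xi$ nondecreasing. It is nonconstant on one of the two open half-lines. There $y_x\ge0$ solves a heat equation, so $y_x>0$ on that half-line for all $t>0$, by the strong maximum principle.

For rational $q>0$, let $t_q$ be the first zero of $S$ in $[q,\infty)$. Every zero $t_0>0$ is a limit of such stopping times, so it suffices to treat a fixed $t_q$. Condition on $\{t_q<\infty\}$, shift time by $t_q$, and multiply $S$ by $\sqrt2/|\nu_{t_q}|$. We are then in the following situation: $S_0=0$, $\nu_0^2=2$, $\mu$ is bounded, and $\xi$ is $\mathcal F_0$-measurable with
\[
D_r:=\xi(r)-\xi(-r)>0\qquad\text{for all }r>0.
\]
Fix $r_0>0$. We must show that almost surely $\int_0^t\int_{-r_0}^{r_0}|y_x|^p=\infty$ for all $t>0$.

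\smallskip
{\it Step II: A test function.} Write $z=(x,v)$ and $\mathcal L_t=\bar k\,\partial_x^2+\frac12\nu_t^2\partial_v^2+\mu_t\partial_v$. Put $\beta=2/p$ and $\vartheta=\beta/\alpha\le1$. If $\vartheta<1$, Euler's identity $z\cdot\nabla\Phi=\alpha\Phi$ gives, off the axes,
\[
(\bar k\,\partial_x^2+\partial_v^2)\Phi^\vartheta=-\vartheta(1-\vartheta)\Phi^{\vartheta-2}\big(\bar k\,\Phi_x^2+\Phi_v^2\big)\le-c|z|^{\beta-2}
\]
for some $c>0$. So there is $\eta_0\in(0,1)$ such that, whenever $|\nu_t^2-2|\le\eta_0$,
\[
\mathcal L_t\Phi^\vartheta\le-\tfrac c2|z|^{\beta-2}+C|z|^{\beta-1}\le C'.
\]
In the endpoint case we have $\vartheta=1$, $\mu=0$ and $\nu^2=2$, so $\mathcal L_t\Phi=0$.

Take a smooth $\chi:\R^2\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. For small $\varepsilon>0$, set
\[
\varphi=\chi\Phi^\vartheta+1-\chi,\qquad\varphi_\varepsilon(z)=(1-\chi(z/\varepsilon))\,\varphi(z).
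\]
Then $\varphi$ is comparable to $(|z|\wedge1)^\beta$, and $\varphi_\varepsilon-1$ is $C^{1,1}$ with compact support. In both cases, off the axes and while $|\nu_t^2-2|\le\eta_0$,
\begin{equation}\label{super}
\mathcal L_t\varphi_\varepsilon\le C+C\varepsilon^{\beta-2}\1_{\{|z|\le2\varepsilon\}}.
\end{equation}
Define the stopping time
\[
\zeta=\inf\Big\{t>0:\ |\nu_t^2-2|>\eta_0\ \text{ or }\ \int_0^t\!\!\int_{-r_0}^{r_0}|y_x|^p>1\Big\}.
\]
By monotone convergence, $\int_0^\zeta\int_{-r_0}^{r_0}|y_x|^p\le1$. If the integral in Step I is finite for some $t>0$, then $\zeta>0$. It remains to prove that $\zeta=0$ almost surely.

\smallskip
{\it Step III: It\^o's formula.} For $r\in(0,1)$, let $y^r$ solve \eqref{hom} with the datum $\xi^r(x)=\xi(\max(-r,\min(x,r)))$. Both $\xi^r$ and $\xi-\xi^r$ are nondecreasing, so $0\le y^r_x\le y_x$. The Stieltjes measure $\pi_t$ of $y^r(t,\cdot)/D_r$ is a probability measure, and $\pi_0$ is supported in $[-r,r]$. For almost every $t$, it has the density $w=y^r_x/D_r$. Testing \eqref{hom} with $\phi'$ shows that
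\[
\frac d{dt}\int\phi\,d\pi_t=\int k\,\phi''\,w\,dx,\qquad\phi\in C_c^\infty(\R).
\]
Fix $t\le1$ and let
\[
E_\varepsilon=\{(s,x):\ 0<s<t\wedge\zeta,\ |x|\le2\varepsilon,\ |S_s|\le2\varepsilon\}.
\]
By Tanaka's formula, the expected local times of $S$ at time $t\wedge\zeta$ are bounded uniformly in the level. Hence $\E|E_\varepsilon|\le C\varepsilon^2$, and $S_s\ne0$ for almost every $s<t\wedge\zeta$.

By It\^o's formula, the process $\int\varphi_\varepsilon(x,S_s)\,\pi_s(dx)$ has drift $\int(\mathcal L_s\varphi_\varepsilon)(x,S_s)\,w\,dx$, and its martingale part has a bounded integrand up to $\zeta$. To justify this, apply the formula to mollifications of $\varphi_\varepsilon$. Their second derivatives converge boundedly off the axes, and the axes contribute nothing to the drift.

Multiply by the indicator of $\Omega_n=\{D_r\ge1/n\}\in\mathcal F_0$ and take expectations. By \eqref{super},
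\begin{equation}\label{ito}
\E\Big[\1_{\Omega_n}\int\varphi_\varepsilon(x,S_{t\wedge\zeta})\,\pi_{t\wedge\zeta}(dx)\Big]\le Cr^\beta+Ct+Cn\,\varepsilon^{\beta-2}\,\E\iint_{E_\varepsilon}y_x,
\end{equation}
with $C$ independent of $n,r,\varepsilon$ and $t$. Since $\beta=2/p$, H\"older's inequality gives
\[
\varepsilon^{\beta-2}\,\E\iint_{E_\varepsilon}y_x\le C\Big(\E\iint_{E_\varepsilon}|y_x|^p\Big)^{1/p}.
\]
The right side tends to $0$ with $\varepsilon$, by the definition of $\zeta$ and dominated convergence. In \eqref{ito}, let $\varepsilon\to0$, then $n\to\infty$, and then $r\to0$. Since $\varphi(x,v)\ge c(|v|\wedge1)^\beta$, we obtain
\[
\E\big(|S_{t\wedge\zeta}|\wedge1\big)^\beta\le Ct,\qquad0<t\le1.
\]

\smallskip
{\it Step IV: Conclusion.} For fixed $\varepsilon\in(0,1)$, Markov's inequality now gives
\[
\mathbb P\big(\zeta>t,\ |S_t|>\varepsilon\sqrt t\big)\le C\varepsilon^{-\beta}t^{1-\beta/2}\longrightarrow0\qquad(t\to0).
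\]
Since $\nu$ is continuous and $\mu$ is bounded, $(S_t-\nu_0B(t))/\sqrt t\to0$ in probability. Therefore $\mathbb P(\zeta>0)\le\mathbb P(\sqrt2\,|B(1)|\le\varepsilon)$. Letting $\varepsilon\to0$ shows that $\zeta=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{red} and Proposition \ref{high} give the lower bound in \eqref{law}. Lemma \ref{red} and Proposition \ref{low} give $p^*\ge c_1\delta^{-2}$ for $\delta\le\delta_0$, including $p^*=\infty$ for $\delta=0$. For $\delta>\delta_0$ we have $p^*\ge2\ge2\delta_0^2\delta^{-2}$.

For the upper bounds we may assume $\delta>0$. Let $p$ be regular, and take a nondecreasing nonconstant $\xi$ with $\xi'\in C_c^\infty$. For any deterministic control, $y-\xi$ solves \eqref{lin} with $F=k\xi'$ and $h=g=0$. Hence $y_x\in L^p((0,T)\times\R)$. By a change of time, the same holds on a fixed interval $(0,T')$ for the composite with $e_i$ replaced by $e_i/\sqrt{e_1e_2}$, again for every deterministic control.

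For this second composite, choose $u_1,u_2$ where $\lambda$ is minimal and maximal, and take $S=B$. Almost every path of $B$ has zeros in $(0,T')$, so Theorem \ref{blow} forces $p<2/\alpha$. The second part of Lemma \ref{profile} applies with $d=\delta$, and gives
\[
p^*\le\frac2\alpha<\frac2{1-\sqrt{1-\delta^2}}\le\frac4{\delta^2}.\qedhere
\]
\end{proof}

The positive part carries over to the semilinear model.

\begin{corollary}\label{semi}
Let $2\le p<p^*$ and $|b|+|\sigma|\le C(1+|Y|)$. Let $Y$ be an adapted weak solution of \eqref{model}, for any control, such that $\E\int_0^T\int_{-n}^n(|Y|^p+|\partial_xY|^2)<\infty$ for all $n$. Then $\E\int_{t_0}^T\int_{-n}^n|\partial_xY|^p<\infty$ for all $n$ and all $t_0>0$.
\end{corollary}

\begin{proof}
Take smooth cutoffs $\chi_0(t)$, vanishing near $0$, and $\chi(x)$, compactly supported and equal to $1$ on a large interval around $0$. Then $\chi_0\chi Y$ solves \eqref{lin} with
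\[
F=-2\chi_0k\chi'Y,\qquad h=(\chi_0'\chi+\chi_0k\chi'')Y+\chi_0\chi b,\qquad g=\chi_0\chi\sigma .
\]
All three belong to $L^2\cap L^p$.
\end{proof}

\section{Applications}\label{sec4}

The first example measures the worst loss of regularity at a given contrast. The second is the temperature control model of \cite{ATZ}.

\subsection{Composite Materials of Given Contrast}

Let $\rho_1=\rho_2$, and let the two diffusivities be chosen freely in $[1/K,K]$, with $K>1$. Thus $U=[1/K,K]^2$ and $\delta=(K-1)/(K+1)$. Theorem \ref{main} gives
\[
c_0\,\frac{2\sqrt K}{K+1}\le1-\frac2{p^*}\le\frac{2\sqrt K}{K+1}.
\]
So $p^*-2$ has order $K^{-1/2}$ as $K\to\infty$. By the second part of the theorem, $p^*$ has order $(K-1)^{-2}$ as $K\to1$. For general measurable coefficients with the same bounds, the estimate already fails at $p=2+2/(K-1)$ \cite{DL}. In both limits, the range of regular exponents for one interface is therefore longer by an unbounded factor.

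Both orders are attained by exchanging the diffusivities $K$ and $1/K$ according to the sign of $B(t)$. In this case $\mathsf p=\mathsf q=(1,1)$ in Lemma \ref{profile}, and \eqref{alpha} reduces to
\[
\cos\frac{\pi\alpha}2=\frac{K^{(1-\alpha)/2}+K^{-(1-\alpha)/2}}{K^{1/2}+K^{-1/2}}.
\]
For $\xi$ as in Hypothesis \ref{switch}, the gradient is almost surely not in $L^{2/\alpha}_{\rm loc}$, and $2/\alpha\to2$ as $K\to\infty$. Almost every Brownian path thus supplies a deterministic counterexample as well.

\subsection{Thermostat Control in Composite Materials}

Take $\rho_1=\rho_2=1$, $a_1(u)=u$ and $a_2(u)=1+u$, as in \cite[Section 4.1]{ATZ}, with $U=[u_1,u_2]$ and $0<u_1<u_2$. Then
\[
\lambda(u)=\big(\sqrt{1+u}-\sqrt u\big)^2\in(0,1)
\]
is strictly decreasing, so $0<\delta<\frac12$. Theorem \ref{main} gives
\[
\frac2{1-c_0\sqrt3/2}\le p^*<\infty.
\]
The lower bound does not depend on $U$, although the contrast is unbounded as $u_1\to0$. The constants in the corresponding estimates may depend on $U$.

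Now consider \eqref{add} with $\sigma_0\ne0$ and $\xi$ as in Hypothesis \ref{switch}. A thermostat selects $u_1$ or $u_2$ by comparing a temperature reading with a threshold $y_*$. If it reads the far-field temperature, the switching process is $S_t=\xi(+\infty)+\sigma_0B(t)-y_*$. If it reads a smooth average, then
\[
S_t=\int_\R Y(t,x)\phi(x)\,dx-y_*,\qquad\phi\in C_c^\infty(\R),\quad\int_\R\phi=1.
\]
Along any adapted solution of this closed loop, $\nu=\sigma_0$ and $\mu=-\frac12\int a\,\partial_xY\,\phi'\,dx$. The drift is bounded, because $\int|\partial_xY|\,dx$ is at most the oscillation of $\xi$.

Theorem \ref{blow} applies in both cases. Almost surely, the heat flux is unbounded near the interface at every positive time when the reading equals the threshold. Near all other positive times the control is constant, and the gradient is locally bounded. In particular, the Gaussian gradient bound that holds for the explicit kernel of \cite{CZ} does not hold for the fundamental solution of the controlled equation.

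\end{document}
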